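# Linearized Policy Improvement Can Take Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linearized Policy Improvement algorithm of Abbasi-Yadkori, Bartlett and Wright reshapes a policy without changing its value and then takes a linear step towards better actions. We determine how far its one-step guarantee carries under iteration, for exact values, a fixed reward scale $b<1$ and the step size $1/(\gamma b)$. Let $H=1/(1-\gamma)$ be large and $\epsilon$ small. With the reshaping suggested by its authors, at most three actions and a uniform initial policy, the worst-case number of iterations to reach accuracy $\epsilon$ is $(1/\epsilon)^{\Theta(H)}$. The hard problems have only $O(H\log(1/\epsilon))$ states. Another reshaping, covered by the same one-step guarantee, needs $O(\epsilon^{-1}H\log^2H)$ iterations, and every reshaping needs $\Omega(H/\epsilon)$.

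## 1 Introduction

A policy improvement algorithm for a Markov decision problem (MDP) is meant to be applied repeatedly. A guarantee for one step is therefore only part of its analysis: we also need to know how many steps lead to a good policy. We show that an algorithm with a strong one-step guarantee can be exponentially slow, and that the cause is an operation that leaves all values unchanged.

We work with finite MDPs with transition matrix $P$, discount factor $\gamma\in[1/2,1)$ and action-independent rewards $r(x)\in[0,(1-\gamma)b]$. Here $b\in(0,1)$ is a fixed constant, so values lie in $[0,b]$. Let $H=1/(1-\gamma)$, let $V^*$ be the optimal value function, and let $V_k$ be the value of the $k$th policy $\pi_k$. Policies are evaluated exactly. We study
$$N(\epsilon)=\min\{k:\|V^*-V_k\|_\infty\le\epsilon b\}.$$

Abbasi-Yadkori, Bartlett and Wright (2016) introduced Linearized Policy Improvement (LPI) and its iterated form, ILPI. They proved that a step gains a multiple of the cumulative variance of the action values. They argued that this compares favorably with Conservative Policy Iteration (CPI; Kakade and Langford, 2002) and should give faster convergence. They did not bound $N(\epsilon)$, and we know of no later bound.

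Results for related methods suggest a polynomial answer. Natural policy gradient needs $O(H/\epsilon)$ iterations in our normalization, for a fixed number of actions (Agarwal et al., 2021). The linear update without reshaping converges linearly, with an instance-dependent constant (Asad et al., 2025).

The closest negative result is that of Li et al. (2021), who show that softmax policy gradient can take time doubly exponential in $H$. That method multiplies each advantage by a visitation frequency and by the probability of the action. LPI has neither damping factor: the log-probability of a greedy action always grows at least in proportion to its advantage. From Li et al. we borrow the outline of a chain with auxiliary two-action threshold states, but the source of delay must be different. Exponential lower bounds for policy iteration (Fearnley, 2010) do not apply either, since that algorithm has $N(\epsilon)=O(H\ln(1/\epsilon))$.

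We make three contributions, all for fixed $b$ and the step size $1/(\gamma b)$.

1. With the suggested reshaping, large $H$ and small $\epsilon$, ILPI can need $(1/\epsilon)^{\Omega(H)}$ iterations from the uniform policy (Theorem 11). The example has at most three actions per state and $O(H\ln(1/\epsilon))$ states. The bound extends to the two other explicit step sizes proposed for LPI.
2. For any fixed number of actions, this is tight up to the constant in the exponent (Theorem 3).
3. Another reshaping needs $O(\epsilon^{-1}H\ln^2H)$ iterations from the uniform policy, for a fixed number of actions (Theorem 4). Up to the logarithms, no reshaping is faster in the worst case (Proposition 7).

The two reshapings coincide at states with two actions. So ILPI is polynomial with two actions and exponential with three.

### 1.1 Notation

Action sets may depend on the state, and $|\mathcal A|\ge2$ bounds their size. Let
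$$Q_k(x,a)=r(x)+\gamma P_{(x,a)}V_k,\qquad A_k=Q_k-V_k,\qquad g_k=V^*-V_k.$$
At a given state, $M_k=\max_aA_k(a)$, $m_k=-\min_aA_k(a)$, and $a^*$ is an optimal action. We omit the state and the time when they are clear, and a prime marks the next iterate.

The initial policy has full support, and $L=\max_{x,a}\ln(1/\pi_0(a|x))$. We write $\operatorname{logit}p=\ln(p/(1-p))$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $b$.

## 2 Algorithm

At each state, LPI first chooses a distribution $\nu$ over actions such that
$$\mathbf E_\nu Q+\mathbf{Var}_\nu Q=V.\tag{1}$$
We call a way of making this choice a *reshaping rule*. With $v=\mathbf{Var}_\nu Q$ and $\Delta=Q-\mathbf E_\nu Q=A+v$, the new policy is
$$\pi'(a)=\nu(a)\,(1+s\Delta(a)).$$
It satisfies $\mathbf E_{\pi'}Q=V+(s-1)v$. Thus $s=1$ preserves the value function, and $s>1$ gives the exact-value case of Theorem 4 of Abbasi-Yadkori et al. (2016). In particular, $V_k$ and $Q_k$ are nondecreasing in $k$ under every rule. We use this throughout.

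Except in Section 3.4, $s=1/(\gamma b)\in[1/b,2/b]$. Since action values at $x$ lie in $[r(x),r(x)+\gamma b]$,
$$M\le g\le1/s,\qquad 1+sA(a)\ge sg.\tag{2}$$

Abbasi-Yadkori et al. suggest solving (1) by binary search over the mixtures
$$\nu=(1-\lambda)\pi+\lambda\mathbf 1\{\operatorname{argmin}_aQ(a)\}.$$
We call this the *downward rule*. Ties are broken in a fixed order, and $\nu=\pi$ if $m=0$. If $m>0$, equation (1) reads
$$\lambda m=v,\qquad\text{or equivalently}\qquad\frac{\lambda m}{1-\lambda}-\lambda m^2=\mathbf{Var}_\pi Q,\tag{3}$$
which has a unique solution $\lambda\in[0,1)$.

With two actions and $G=Q(1)-Q(2)\ne0$, all rules agree. Writing $p=\pi(1)$ and $y=\nu(1)$, we have
$$p=y+y(1-y)G,\qquad p'=p+(s-1)y(1-y)G.\tag{4}$$
The first equation determines $y$ continuously from $(p,G)$, because $|G|<1$. For the downward rule, (4) also holds at $G=0$.

### 2.1 Analysis

We first bound the number of iterations of the downward rule from above.

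**Lemma 1.** *Under the downward rule, $\lambda\le M+m$, and for every action*
$$\pi'(a)\ge\pi(a)\,\frac{1+sA(a)}{1+M}.$$

*Proof.* The case $m=0$ is immediate. Otherwise, $\Delta$ has mean zero under $\nu$ and lies in $[-(1-\lambda)m,\,M+v]$. A mean-zero variable in $[-\alpha,\alpha']$ has variance at most $\alpha\alpha'$ (Bhatia and Davis, 2000). Hence $\lambda m=v\le(1-\lambda)m(M+v)$. This gives $\lambda\le M+m$ and $1-\lambda\ge1/(1+M+v)$. Therefore
$$\pi'(a)\ge\pi(a)\frac{1+sA(a)+sv}{1+M+v}\ge\pi(a)\frac{1+sA(a)}{1+M},$$
where the last step holds because the final fraction is at most $s$. ∎

The next lemma says that large advantages can persist only while action values keep changing. Fix a state and let $R_k=\sum_a(Q^*(a)-Q_k(a))$. Let $n_a\le\infty$ be the number of times $k$ with $Q^*(a)-Q_k(a)>\gamma b/2$.

**Lemma 2.** *Under the downward rule, for every $K\ge1$,*
$$\frac{s-1}2\sum_{k<K}M_k\le L+2s\sum_{k<K}(R_k-R_K)+2\sum_{a:\,n_a\le K}\sqrt{n_aK}.$$

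*Proof.* Let $n$ be the largest $n_a$ that is at most $K$, or $0$ if there is none. Let $K'$ be the number of $k<K$ with $sg_k\ge n/K$. By (2), the times $k\ge K'$ contribute at most $n$ to the left side.

Let $a$ be greedy at time $K'$. For $k<K'$, monotonicity gives
$$M_k-A_k(a)\le Q_{K'}(a)-Q_k(a)\le R_k-R_K.$$
If $sA_k(a)\ge-1/2$, then
$$\ln(1+sA_k(a))\ge\ln(1+sM_k)-2s(M_k-A_k(a)).\tag{5}$$
Call the other times $k<K'$ exceptional. The right side of (5) is nonpositive at such a time, so by (2), inequality (5) holds after subtracting $\ln(K/n)$ from the right side.

An exceptional time satisfies $Q_{K'}(a)-Q_k(a)>\gamma b/2$. Since $Q^*(a)-Q_k(a)\le\gamma b$, this forces $k<n_a\le K'$. So there are at most $n$ exceptional times.

Now sum the logarithm of the bound in Lemma 1 over $k<K'$. The total is at most $L$. The claim follows from $\ln\frac{1+sM}{1+M}\ge\frac{s-1}2M$ and $n+n\ln(K/n)\le2\sqrt{nK}$. ∎

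**Theorem 3.** *For every MDP and $\epsilon\le1/2$, ILPI with the downward rule and $s=1/(\gamma b)$ has*
$$N(\epsilon)\le(L+1)\,(1/\epsilon)^{O(|\mathcal A|H)}.$$

*Proof.* A bar with subscript $K$ denotes an average over times $k<K$. Let $n^*$ be the largest $n_a$ over all states and actions, and put
$$\mathcal E_T=L/T+\|\bar g_T\|_\infty+\min\{1,\sqrt{n^*/T}\}.$$
Divide the inequality of Lemma 2 by $K(K+1)$ and sum over $K\ge T$. The middle term telescopes, because
$$\frac{\sum_{k<K}(R_k-R_K)}{K(K+1)}=\bar R_K-\bar R_{K+1},\qquad \bar R_T\le|\mathcal A|\,\|\bar g_T\|_\infty.$$
We obtain $\sum_{K\ge T}\bar M_K/(K+1)=O(|\mathcal A|\mathcal E_T)$ at every state.

Since $g_k(x)\le M_k(x)+\gamma P_{(x,a^*)}g_k$, the same sum with $\bar g_K(x)$ in place of $\bar M_K$ is $O(|\mathcal A|H\mathcal E_T)$. As $\bar g_K$ is nonincreasing, for $T'>T$ we get
$$\|\bar g_{T'}\|_\infty\ln\frac{T'+1}{T+1}=O(|\mathcal A|H\,\mathcal E_T).$$
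So there is an integer $\Gamma=e^{O(|\mathcal A|H)}$, with $\Gamma\ge16$, such that $\|\bar g_{\Gamma T}\|_\infty\le b\,\mathcal E_T/8$ for all $T\ge1$.

For $T=\lfloor L\rfloor+1$ we have $\mathcal E_T\le3$. At time $T_1=\Gamma T$ it follows that $\|g_{T_1}\|_\infty\le b/2$, and so $n^*\le T_1$. For $T\ge T_1$, multiplying $T$ by $\Gamma$ divides the first and third terms of $\mathcal E_T$ by at least $4$. Hence $\mathcal E_{\Gamma T}\le\mathcal E_T/2$. Repeating this $\lceil\log_2(3/(\epsilon b))\rceil$ times proves the theorem. ∎

### 2.2 Choosing $\nu$

Equation (1) asks that the step $s=1$ reproduce the value of $\pi$. We can ask that it reproduce $\pi$ itself. The *neutral rule* takes
$$\nu(a)=\frac{\pi(a)}{1+A(a)+v},$$
with $v\in[0,m]$ chosen so that $\nu$ sums to one. The sum decreases in $v$. It is at least one at $v=0$, by Jensen's inequality, and at most one at $v=m$. So this rule also costs one binary search.

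Summing $\nu(1+A+v)=\pi$ gives $\mathbf E_\nu A=-v$. Thus $\pi=\nu(1+\Delta)$, which implies (1). Moreover,
$$\pi'(a)=\pi(a)\frac{1+s\Delta(a)}{1+\Delta(a)}\ge\pi(a)\frac{1+sA(a)}{1+A(a)}.\tag{6}$$
This differs from Lemma 1 only in the denominator.

**Theorem 4.** *For every MDP and $\epsilon\le 1/2$, ILPI with the neutral rule and $s=1/(\gamma b)$ has $N(\epsilon)=O(\epsilon^{-1}LH\ln^2H)$. The same holds for the downward rule if every state has at most two actions.*

*Proof.* We telescope log-probabilities, as in Even-Dar et al. (2009) and Agarwal et al. (2021), with weights that absorb the curvature of $\psi(y)=\ln\frac{1+sy}{1+y}$. Define $C$ by $e^{C/s}=c_1\ln^2H$, where the constant $c_1$ is large. In particular $C\ge4s$. We claim that
$$\frac C{s-1}\psi(y)\ge1-e^{-Cy}\qquad\text{whenever }1+sy\ge1/H.\tag{7}$$
The two sides agree at $0$, and their difference has derivative
$$C\left[\frac1{(1+sy)(1+y)}-e^{-Cy}\right].$$
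This is nonnegative for $y\ge0$. It is nonpositive for $-3/4\le sy\le0$, since $1+t\ge e^{2t}$ on $[-3/4,0]$. For $sy<-3/4$ we have $\psi(y)\ge-\ln H$, while for large $c_1$
$$e^{-Cy}-1\ge(c_1\ln^2H)^{3/4}-1\ge\frac{C\ln H}{s-1}.$$
This proves (7).

Fix $x$ and let $\tilde g_k=\gamma P_{(x,a^*)}g_k$. Then $A_k(a^*)=g_k(x)-\tilde g_k$ and $\tilde g_k\le\gamma/s$, so (7) applies to $y=A_k(a^*)$. With $\phi(t)=e^{Ct}-1$, inequalities (6) and (7) give
$$\phi(g_k(x))-\phi(\tilde g_k)\le\frac C{s-1}\,e^{Cg_k(x)}\ln\frac{\pi_{k+1}(a^*|x)}{\pi_k(a^*|x)}.$$
The weights $e^{Cg_k(x)}$ are nonincreasing and at most $e^{C/s}$. Every partial sum of the logarithms is at most $L$. By summation by parts, the right sides for $k<K$ sum to at most $Ce^{C/s}L/(s-1)$.

Convexity and $\phi(0)=0$ give $\phi(\tilde g_k)\le\gamma P_{(x,a^*)}\phi(g_k)$. Therefore
$$CK\|g_{K-1}\|_\infty\le\max_x\sum_{k<K}\phi(g_k(x))\le\frac{HCe^{C/s}L}{s-1},$$
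which is the first claim. With two actions the two rules coincide. ∎

## 3 A Hard Chain Problem

We now show that the exponential dependence in Theorem 3 is necessary. Unless stated otherwise, we use the downward rule and the uniform initial policy.

The mechanism is as follows. Suppose that a state almost always takes an action $e$, and that the optimal action $c$ is rare. If $c$ is better than $e$ by $d$ and $e$ is the worst action, reshaping moves mass back to $e$, and $c$ grows at rate about $(s-1)d$. If $c$ is worse than $e$ by $d$ and a third action $f$ is worse still, reshaping moves mass to $f$, and $c$ decays at rate about $sd$. So an oscillating advantage suppresses $c$.

Action values cannot oscillate, since they are nondecreasing. We instead make them interlaced staircases. The steps are triggered by states whose slow convergence has already been established.

### 3.1 One Step

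Let $\Lambda=12/(1-b)\ge12s/(s-1)$ and $\chi=b/40\le1/(20s)$. Let $\beta_0\le b/32$ be a sufficiently small constant. In this subsection $\pi$ has full support and
$$Q=b/2+\beta q,\qquad q(a)\in[-1,1],\qquad0<\beta\le\beta_0,\qquad\eta=(s-1)\beta\le1.$$
An action *leads by* $\mu$ if its value $q$ exceeds all others by at least $\mu$.

**Lemma 5.** *The following hold even if the update uses a step $s'\in[s,2s]$ in place of $s$.*

*(a) $\pi'(a)\ge e^{-\Lambda\eta}\pi(a)$ for all $a$.*

*(b) If $a$ leads by $\mu>0$, then $\operatorname{logit}\pi(a)$ increases by at least $\eta\mu/2$.*

*(c) With two actions, the logit changes by at most $\Lambda\eta|q(1)-q(2)|$.*

*Proof.* The proof of Lemma 1 applies to $s'$. It gives $\pi'(a)/\pi(a)\ge(1-4s\beta)/(1+2\beta)\ge e^{-10s\beta}$, which proves (a).

If $p'=p+p(1-p)\theta$ with $0\le\theta\le1/2$, the logit increases by $\ln(1+\theta/(1-p\theta))$, which lies in $[\ln(1+\theta),2\theta]$. In (b), with $p=\pi(a)$, we have $M\ge(1-p)\beta\mu$. So Lemma 1 gives $p'\ge p+p(1-p)\eta\mu/(1+2\beta)$, which suffices. In (c), take $G\ge0$. By (4), $p(1-p)\ge y(1-y)/2$, so $0\le\theta\le4sG$. ∎

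**Lemma 6.** *Consider three actions $c,e,f$ with $z:=1-\pi(e)\le\beta_0$. Put $u=q(c)-q(e)$ and $w=q(f)-q(e)$, and let $d,\mu>0$.*

*(a) If $|u-d|$ and $|w-d/2|$ are at most $\chi d/2$, then $z'\le z\,e^{(1+\chi)\eta d}$.*

*(b) If $|u+d|$ and $|w+3d/2|$ are at most $\chi d/2$, then $z'\le z\,e^{-(1+2\chi)\eta d}$.*

*(c) If $w<u$ and $|w|\ge\mu$, then $\pi'(c)\le e^{\Lambda\eta}\pi(c)$ and $z'\le e^{\Lambda\eta}(z+\pi(c)/\mu)$.*

*Proof.* Shift $Q$ so that $Q(e)=0$.

(a) The minimizer is $e$, so $\pi$ and $\nu$ have the same conditional law on $\{c,f\}$. Let $\bar Q\le(1+\chi)\beta d$ be the mean of $Q$ under this law, and let $y=1-\nu(e)\le z$. Since $v\ge y(1-y)\bar Q^2$, equation (1) gives $z\ge y+y(1-y)\bar Q$. Hence
$$z'=y+sy(1-y)\bar Q\le z(1+(s-1)\bar Q).$$

(b) The minimizer is $f$. With $s^\circ=s(1-\lambda)(1-z)$, the update of $\pi(e)$ gives
$$z'=z+(1-z)\lambda-s^\circ\beta\,(\nu(c)|u|+\nu(f)|w|).$$
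We have $\lambda=v/m$, where $m\ge(1-z)\beta|w|$ and $v\le\beta^2(\nu(c)u^2+\nu(f)w^2)$. Also $|u/w|\le3/4$. Thus
$$z'\le z-\nu(c)\,\beta|u|(s^\circ-3/4)-\nu(f)\,\beta|w|(s^\circ-1).$$
Since $\lambda\le2\beta$, a small $\beta_0$ ensures $s^\circ-1\ge(1-\chi/2)(s-1)$. Then $s^\circ-3/4\ge(1+4\chi)(s-1)$. So $\nu(c)$ and $\nu(f)$ are each multiplied by at least $(1+2\chi)\eta d$. Finally, $\nu(c)+\nu(f)\ge z$.

(c) We always have $\pi'\le(1+2s\beta)\nu$. The action $c$ is not a minimizer, so $\nu(c)\le\pi(c)$. If $w>0$, the minimizer is $e$ and $1-\nu(e)\le z$. If $w<0$, then $m\ge\beta|w|/2$, and (3) gives
$$\lambda m/2\le\mathbf{Var}_\pi Q\le\beta^2(4\pi(c)+w^2z).$$
Hence $1-\nu(e)\le z+\lambda\le(1+8\beta)z+\pi(c)/\mu$. ∎

By induction, $n$ consecutive steps that satisfy (c) increase $\ln z$ by at most
$$\Lambda\eta n+\ln(1+n/\mu).\tag{8}$$

### 3.2 Chains and Clocks

Our MDPs have two absorbing states, $\top$ with value $b$ and $\bot$ with value $0$. Every other state $x$ has reward $(1-\gamma)b/2$ and a *level* $l(x)\ge0$. Put $\beta(x)=\beta_0\gamma^{l(x)}$ and $\eta(x)=(s-1)\beta(x)$. Define normalized values $U$ and $q$ by
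$$V(x)=b/2+\beta(x)U(x),\qquad Q(x,a)=b/2+\beta(x)q(x,a).$$
We specify an action by a formula
$$q(x,a)=\alpha_0+\sum_{y:\,l(y)<l(x)}\alpha_yU(y),\qquad\alpha_y\ge0,\qquad|\alpha_0|+\sum_y\alpha_y\le1.\tag{9}$$
To realize it, move to $y$ with probability $\alpha_y\beta(x)/(\gamma\beta(y))\le\alpha_y$. Split the remaining mass so that $\Pr(\top)-\Pr(\bot)=2\beta(x)\alpha_0/(\gamma b)$.

All normalized values lie in $[-1,1]$. Adding a state does not affect the iterates at existing states.

A *chain* is a sequence of states at levels $0,1,2,\dots$, each with two or three actions. The action $c$ has $q=U(\text{preceding state})$, or $q=1$ at the first state. All other actions have $q\le1/8$ at all times. Every chain state has optimal normalized value $1$. Let $\tau(x)$ be the first $k$ with $U_k(x)\ge1/4$.

Each of our chains begins with $n_0\ge2$ *plain* states, whose only other action has $q=0$. In particular, the first state has $\tau=0$.

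At the last plain state, $U$ is the product of the probabilities $p(x)=\pi(c|x)$ over the plain states. The function $\ln p$ is concave in $\operatorname{logit}p$, with derivative $1-p$. So by Lemma 5(c), one step raises $\ln p(x)$ by at most
$$\Lambda\eta(x)(1-p(x))\,q(x,c)=\Lambda\eta(x)\,(q(x,c)-U(x)).$$
The nonnegative differences on the right telescope along the chain. Hence, at the last plain state,
$$U_k\le2^{-n_0}\exp(\Lambda(s-1)\beta_0k).\tag{10}$$

**Proposition 7.** *For $s=1/(\gamma b)$, $H\ge2$ and $\epsilon\le\beta_0/16$, there is a two-action MDP on which every reshaping rule, started from the uniform policy, has $N(\epsilon)=\Omega(H/\epsilon)$.*

*Proof.* Use $n_0=\lfloor H\rfloor$ plain states, with $16\epsilon b$ in place of $\beta_0$. The two action values at a plain state never tie, so all rules agree. Since $\gamma^{n_0}\ge1/4$, the last state has $g_k\ge4\epsilon b(1-U_k)$. By (10), $U_k\le1/2$ for $\Omega(H/\epsilon)$ steps. ∎

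Once a chain state starts to improve, it finishes quickly.

**Lemma 8.** *Let $x$ be a chain state at level $l$, and let $\tau=\tau(x)$.*

*(a) For $k\ge\tau$, we have $1-U_k(x)\le12(l+1)e^{-\eta(x)(k-\tau)/16}$.*

*(b) If $x^+$ is the next chain state and $\eta(x^+)W\ge16\ln(100(l+1))$, then $\tau(x^+)\le17\Lambda\tau+W+1$.*

*Proof.* Every chain state satisfies $U-1/8\le p\,(q(c)-1/8)$. So at time $\tau$, the state $x$ and all its predecessors have $p\ge1/7$ and $q(c)\ge1/4$. From then on $c$ leads by $1/8$ at these states. Lemma 5(b) gives $1-p\le6e^{-\eta(x)(k-\tau)/16}$ at each of them. Part (a) follows by iterating $1-U\le2(1-p)+1-q(c)$.

At $x^+$, Lemma 5(a) gives $\operatorname{logit}p\ge-\ln3-\Lambda\eta(x^+)\tau$ at time $\tau$. The logit then grows by at least $\eta(x^+)/16$ per step. At time $\lceil(1+16\Lambda)\tau+W\rceil$ we therefore have
$$1-U(x^+)\le(6+12(l+1))e^{-\eta(x^+)W/16}<3/4.\qquad∎$$

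This allows us to build a state whose value jumps at a prescribed time. Let $\kappa=6000\Lambda^3$.

**Lemma 9.** *Let $t$ exceed a sufficiently large constant, and put $W=t^{1/5}$. Suppose that some chain state has $\tau>t/(35\Lambda)$, and that the first such state $x^+$ satisfies $l(x^+)\le t^2$ and $\eta(x^+)\ge t^{-1/10}$. Then there are $\ell\in[1/2,1-1/\kappa]$ and a new two-action state $y$ at level $l(x^+)$ such that $Y_k=(U_k(y)-\ell)/(1-\ell)$ satisfies*
$$|Y_k-\mathbf 1\{k\ge t\}|\le t^{-2}\qquad\text{whenever }k\ge W\text{ and }|k-t|\ge W.$$

We call $Y$ a *clock* for time $t$. It is nondecreasing and at most $1$.

*Proof.* Let $x$ precede $x^+$, and write $\tau=\tau(x)$ and $\eta=\eta(x^+)$. By Lemma 8,
$$\frac t{630\Lambda^2}\le\tau\le\frac t{35\Lambda},\qquad U_k(x)\ge1-t^{-3}\quad\text{for }k\ge\tau+W.$$
Give $y$ two actions, with values $U(x)$ and $\ell$. Let $\zeta_k$ be the logit of the first, so that $\zeta_0=0$. By Lemma 5:

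- each increment of $\zeta$ lies in $[-2\Lambda\eta,\ \Lambda\eta(1-\ell)]$;
- it is at most $-\eta/8$ for $k<\tau$;
- it is at least $\eta(1-\ell)/4$ for $k\ge\tau+W$.

For $\ell=1/2$, these bounds give $\zeta_{\lceil t\rceil}\ge-4\Lambda\eta\tau+\eta(t-2\tau)/8>0$. For $\ell=1-1/\kappa$, they give $\zeta_{\lceil t\rceil}\le-\eta\tau/8+\Lambda\eta(t+1)/\kappa<0$. By (4), $\zeta_{\lceil t\rceil}$ is continuous in $\ell$, so we can choose $\ell$ to make it zero.

The third bound now gives $\zeta_k\ge\Omega(\eta W)$ for $k\ge t+W$, and $\zeta_k\le-\Omega(\eta W)$ for $\tau+W\le k\le t-W$. The first two give $\zeta_k\le-\eta W/8$ for $W\le k\le\tau+W$. In each range, the less likely action has probability $\exp(-\Omega(t^{1/10}))$. The claim follows. ∎

### 3.3 Staircases

**Parameters.** Put
$$\sigma=\chi/20,\qquad\rho=1+\sigma,\qquad t_j=\rho^j,\qquad h=1/(4\kappa).$$
The interval $[t_j,t_{j+1})$ is *phase* $j$. Fix an integer $i_0$ so large that $\omega:=\rho^{1/i_0}-1\le h\sigma^2/(4\Lambda)$. For a large integer $j_0$, let
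$$T_i=\rho^{\,j_0+(i+1/2)/i_0}=T_0(1+\omega)^i.$$
Each $T_i$ is at distance $\Omega(T_i)$ from every $t_j$. Until Theorem 11, implied constants do not depend on $T_0$, and we take $T_0$ large in terms of $b$.

Let $n_0=\lceil3\Lambda T_0\rceil$, and assume $H\ge H_0:=\max\{n_0,50/\omega\}$. The chain consists of plain states $x_{-n_0},\dots,x_{-1}$ followed by states $x_0,x_1,\dots$. Since $\gamma^{n_0}\ge1/4$ and $\gamma\ge(1+\omega)^{-1/20}$,
$$\eta(x_i)\ge T_i^{-1/20}\qquad(i\ge0).\tag{11}$$
By (10), $U_k(x_{-1})\le1/T_0$ for $k\le T_0$. We construct the states $x_i$ inductively, and Lemma 10 will give $\tau(x_i)>T_i$.

**The state $x_i$.** Write $T=T_i$. Let $J=J_i$ be the least $j$ with $t_j\ge T^{0.9}$, so that $J_{i-1}\in\{J-1,J\}$ for $i\ge1$. Put $d_j=h\sigma t_j/T$.

We have $\tau(x_{i-1})>T/2$ and $l(x_i)=O(T)$. Together with (11), this lets us apply Lemma 9 to every $t_j\in[t_J,T]$. Call the resulting clock $Y^j$. Each clock is built once and reused by later states.

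Define two nondecreasing step functions of time:

| Time $k$ | $S_i^e(k)$ | $S_i^f(k)$ |
|---|---|---|
| $k<t_J$ | $ht_J/T$ | $0$ |
| phase $j\ge J$, $j-i$ odd | $ht_j/T$ | $h(t_j+t_{j+1})/(2T)$ |
| phase $j\ge J$, $j-i$ even | $ht_{j+1}/T$ | $h(t_{j-1}+t_j)/(2T)$ |

Let $[S]_j$ denote the jump of $S$ at $t_j$. Put $B_0=0$ and $B_i=B_{i-1}+8\sigma d_J$. Summing a geometric series shows that $B_i=O(T_0^{-0.1})$. Besides $c$, the state $x_i$ has the actions
$$q(e)=B_i+o_i+S_i^e(0)+\sum_{t_J\le t_j\le T_i}[S_i^e]_jY^j,\qquad q(f)=B_i+\sum_{t_J\le t_j\le T_{i-1}}[S_i^f]_jY^j.$$
At $x_0$ we omit $f$ and set $o_0=0$. For $i\ge1$, we choose the offset $o_i\in[0,1/T]$ so that
$$|q_k(f)-q_k(e)|\ge T^{-3}\qquad\text{for all integers }k\le T.\tag{12}$$
This is possible because the excluded offsets have measure at most $2(T+1)T^{-3}<1/T$.

The jumps in each sum total at most $\rho h$, and $\kappa\rho h\le0.3$. So both actions have the form (9). Their values are at most $B_i+1/T+\rho h\le1/8$, as required in a chain.

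**Lemma 10.** *The probability $z_k=1-\pi_k(e|x_i)$ is at most $1/T_i$ for $t_{J_i}/2\le k\le T_i$. Consequently $\tau(x_i)>T_i$.*

*Proof.* The second claim follows from the first, because $U_k(x_i)\le1/8+z_k$ and $U_k$ is nondecreasing. For the first, write $\eta=\eta(x_i)$, $W=T^{1/5}$ and $D_j=\eta d_j\sigma t_j$. Then $D_{j+1}=\rho^2D_j$, and (11) gives $D_J=\Omega(T^{3/4})$, which is much larger than $W$.

By Lemma 5(a), $\operatorname{logit}\pi(e)\ge-O(W)$ at time $\lceil W\rceil$. If $i=0$, then $e$ leads by $hT^{-0.1}/2$ throughout $[W,T]$. Lemma 5(b) then gives $\ln z_k\le-\Omega(T^{3/4})$ on $[t_J/2,T]$.

Now let $i\ge1$. By induction,
$$q_k(x_i,c)=q_k(x_{i-1},e)+O(1/T)\qquad(t_J/2\le k\le T_{i-1}).\tag{13}$$
Put $k_0=\lfloor t_J-W\rfloor$. Call a time $k\in[k_0,T_{i-1}]$ *quiet* if it is at distance at least $W$ from every $t_j$. Both $k_0$ and $\lfloor T_{i-1}\rfloor$ are quiet. At quiet times, up to errors $O(1/T)$,
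$$q_k(c)=B_{i-1}+S_{i-1}^e(k),\qquad q_k(e)=B_i+S_i^e(k),\qquad q_k(f)=B_i+S_i^f(k).\tag{14}$$

*Step 1: before phase $J$.* For $k\le k_0$, monotonicity and (14) give
$$q_k(c)\le B_{i-1}+ht_J/T_{i-1}+O(1/T)\le B_{i-1}+ht_J/T+\sigma d_J+O(1/T).$$
For $W\le k\le k_0$, all clocks used by $e$ and $f$ read $O(1/T)$. So $e$ leads by $6\sigma d_J$, and Lemma 5(b) gives
$$\ln z_k\le O(W)-3D_Jk/t_J.$$
This proves the claim up to time $k_0$, and shows that $\ln z_{k_0}\le-3D_J+O(W)$.

*Step 2: the order of the actions.* Let $u$ and $w$ be as in Lemma 6. At a quiet time in phase $j\ge J$, (14) gives, up to $O(1/T)$,
$$\begin{aligned}
j-i\text{ odd}:&\quad u=d_j+\rho\omega d_j/\sigma-8\sigma d_J,&&w=d_j/2,\\
j-i\text{ even}:&\quad u=-d_j+\omega d_j/\sigma-8\sigma d_J,&&w=-\bigl(1+\tfrac1{2\rho}\bigr)d_j.
\end{aligned}$$
We call these phases odd and even. Since $\omega\le\sigma^2$ and $\chi/2=10\sigma$, they satisfy the conditions of Lemma 6(a) and 6(b) respectively, with $d=d_j$.

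We next check that $q_k(c)>q_k(f)$ at *all* times in $[k_0,T]$. At quiet times, including $k_0$, the difference is at least $d_J/4$ by (14).

In the window around $t_j\le T_{i-1}$, equation (13) shows that the difference is within $O(1/T)$ of an affine function of the single monotone sequence $Y^j$. Up to $O(1/T)$, it therefore lies between its values at the two adjacent quiet times.

After time $\lfloor T_{i-1}\rfloor$, the value $q(c)$ cannot decrease, and $q(f)$ changes by $O(1/T)$. This completes the check. In view of (12), Lemma 6(c) applies throughout $[k_0,T]$ with $\mu=T^{-3}$.

Lemma 6 also needs $z_k\le\beta_0$. Each bound below uses that condition only at earlier times and yields $\ln z_k\le-\Omega(T^{3/4})$. So the condition holds by induction on $k$.

*Step 3: the phases up to $T_{i-1}$.* By (8), the non-quiet steps of a phase raise $\ln z$ by $O(W)$. So do the steps between $k_0$ and $t_J$. Phase $j$ has length $\sigma t_j$, so Lemma 6 gives the following.

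- During an odd phase $j$, $\ln z$ exceeds its starting value by at most $(1+\chi+\sigma)D_j$.
- During an even phase $j$, it exceeds its starting value by at most $\sigma D_j$. Over a complete even phase, it falls by at least $(1+2\chi-\sigma)D_j$.

We claim that every odd phase $j$ starts with $\ln z\le-\frac52D_j$. By Step 1, phase $J$ starts with $\ln z\le-\frac52D_J$. If it is even, it ends with $\ln z\le-\frac72D_J\le-\frac52D_{J+1}$. If the claim holds for $j$, then two phases later
$$\ln z\le-\left(\tfrac52+\chi-2\sigma\right)D_j=-\left(\tfrac52+18\sigma\right)D_j\le-\tfrac52\rho^4D_j=-\tfrac52D_{j+2}.$$
This proves the claim. The two estimates above then give $\ln z_k\le-D_j$ at every time $k\le T_{i-1}$ in every phase $j\ge J$.

*Step 4: from $T_{i-1}$ to $T_i$.* At time $\lfloor T_{i-1}\rfloor$, Step 3 gives $\ln z\le-\eta h\sigma^2T/2$. At most $\omega T+1$ steps remain. By (8) and the choice of $\omega$, they raise $\ln z$ by at most $\eta h\sigma^2T/4+O(\ln T)$. Thus $z_k\le1/T$ up to time $T$. ∎

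We can now state the main result.

**Theorem 11.** *Fix $b\in(0,1)$. There are $H_0$ and $\epsilon_0>0$ such that, for all $H\ge H_0$ and $\epsilon\le\epsilon_0$, some MDP has the following properties. It has $O(H\ln(1/\epsilon))$ states and at most three actions per state, and it is acyclic apart from two absorbing states. On it, ILPI with exact values, the downward rule, $s=1/(\gamma b)$ and the uniform initial policy has*
$$N(\epsilon)\ge(1/\epsilon)^{\Omega(H)}.$$

*Proof.* End the chain at $x_n$, where $n=\lfloor\frac H4\ln(1/\epsilon)\rfloor$. There are $n_0+n+1$ chain states and $O(\ln T_n)$ clocks, which gives the state count.

Since $\gamma\ge e^{-2/H}$, we have $\gamma^n\ge\sqrt\epsilon$. For $k\le T_n$ and small $\epsilon_0$, Lemma 10 gives
$$g_k(x_n)\ge\tfrac34\beta_0\gamma^{n_0+n}\ge\tfrac3{16}\beta_0\sqrt\epsilon>\epsilon b.$$
Finally, $T_n\ge(1+\omega)^{n+1}\ge(1/\epsilon)^{H\ln(1+\omega)/4}$. ∎

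### 3.4 Choosing $s$

Abbasi-Yadkori et al. also propose two step sizes that depend on the current policy. One is $1/(\gamma\max_xV_k(x))$. The other is $1/F_k$, where $F_k=\max_{x,a}|\Delta_k(x,a)|$.

**Corollary 12.** *Theorem 11 holds for both of these step sizes.*

*Proof.* The first equals $1/(\gamma b)$, because $V_k(\top)=b$.

For the second, add a state with two actions leading to $\top$ and one leading to $\bot$. Let $p$ and $y$ be the total probabilities of the two good actions under $\pi$ and $\nu$. All other states have $|\Delta|\le2\beta_0\le\gamma b/2$, so $F_k=\gamma b\max\{y,1-y\}$.

Equation (1) gives $y\ge1-\sqrt{1-p}$. If $y<1/2$, the update gives $p'=2y$. If $y\ge1/2$, it gives $p'=1$. Starting from $p=2/3$, we reach $p=1$ within two steps, and from then on $F_k=\gamma b$. The first two steps have size in $[1/(\gamma b),2/(\gamma b)]$. At those times the construction uses only monotonicity, continuity and Lemma 5, all of which remain valid. ∎

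### 3.5 Comparison with Conservative Policy Iteration

Let $A_g$ be the mean of $M(x)$ under the normalized discounted occupancy measure of the current policy. One step of exact CPI raises the expected value by at least $A_g^2/(8b)$ (Kakade and Langford, 2002). With a uniform starting distribution on $X$ states,
$$A_g\ge\frac{\max_xM(x)}{HX}\ge\frac{\|g\|_\infty}{H^2X}.$$
So CPI has $N(\epsilon)\le8X^2H^4/\epsilon^2$.

Take $\epsilon=\epsilon_0$ in Theorem 11, so that $X=O(H)$. On that MDP, CPI needs $O(H^6)$ iterations, and ILPI with the neutral rule needs $O(H\ln^2H)$. ILPI with the downward rule needs $2^{\Theta(H)}$. The one-step comparison between LPI and CPI therefore cannot be extended to their iteration counts without changing the reshaping.

## 4 Conclusions

The one-step guarantee for LPI holds for every solution of (1), but the number of iterations depends sharply on which solution is used. For a fixed reward scale, the step $1/(\gamma b)$, a uniform initial policy and a fixed number of actions that is at least three, the downward rule has worst-case complexity $(1/\epsilon)^{\Theta(H)}$. The neutral rule also costs one binary search per state, and it is within a factor $O(\ln^2H)$ of the best possible rule.

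We have not determined how the exponent depends on $b$ or on the number of actions. In particular, our lower bound does not cover the regime $b=\gamma\to1$, nor the variant AILPI, which allows larger steps.
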